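# The cost of pooling treated and control inference for individual treatment effects in matched studies with hidden bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Current randomization-based methods for quantiles of individual treatment effects analyze treated and control units separately and then pool the two results. We determine how much this strategy can lose under Rosenbaum's sensitivity model, for matched sets with one treated unit and $m-1$ controls and hidden bias at most $\Gamma$. Pooling the sharp lower bounds on the numbers of treated and control units that benefit retains, in the worst case, exactly the fraction $1/\{1+(m-1)\Gamma\}+(m-1)/(m-1+\Gamma)$ of the sharp bound for all units. In the extremal study, no monotone combination rule that is valid for all valid inputs does better asymptotically. We then show how to avoid the loss. For matched pairs, we derive the exact worst-case simultaneous error of bands built from sign counts. One consequence is that, for error levels below $1/4$, the existing count for treated units, less two, can be multiplied by $1+\Gamma$ with no Bonferroni correction, whereas pooling multiplies it by two. Another is that the best pointwise bound that is monotone in the sign count becomes simultaneously valid after a shift that depends only on the error level. For any fixed $m$, we give a finite-sample valid band that is first-order optimal among procedures based on within-set ranks, under independent sampling of matched sets without ties.

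## 1. Introduction

### 1.1 Individual treatment effects in matched studies

An average treatment effect does not tell us how many units benefit from a treatment. That question concerns the distribution of individual effects, which is only partially identified even in a randomized experiment (Heckman et al. 1997; Fan and Park 2010). In a matched observational study, unmeasured confounding adds a second source of ambiguity. The sensitivity model of Rosenbaum (2002a) limits the confounding by a parameter $\Gamma$. We ask how many units can be shown to benefit at a given value of $\Gamma$.

### 1.2 Randomization-based inference through treated and control units

Caughey et al. (2023) obtained finite-sample confidence bands for effect quantiles in completely randomized experiments. Su and Li (2024) covered stratified experiments and matched studies. Chen and Li (2024) showed that these bands are prediction bands for the treated units alone. They improved the inference for all units by pooling them with the corresponding bands for controls, including under hidden bias. For completely randomized experiments, they also proposed a second method, which extrapolates from one arm to all units.

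Pooling has become the usual route to inference for all units. Kim et al. (2026) use it with combined rank statistics. Du and Li (2026) use it with the Kolmogorov–Smirnov statistic and, under regularity conditions, reach the sharp bounds given the marginals in completely randomized experiments. For binary outcomes, the idea goes back to Rigdon and Hudgens (2015); see Rosenbaum (2002b) and Wilson (2026) for related prediction sets in matched studies.

For average effects, it is a familiar concern that worst cases computed arm by arm may be incompatible (see, e.g., Yadlowsky et al. 2022). To our knowledge, the resulting loss has been neither quantified nor recovered for distributions of individual effects.

### 1.3 Our contributions

We consider matched sets of a common size $m$, each with one treated unit.

First, we find the exact worst-case cost of pooling (Theorem 1). For pairs, it is a factor $(1+\Gamma)/2$ in the number of units shown to benefit. The loss persists as the sample grows, and no choice of test statistic removes it. Nor does any other monotone rule that treats the two prediction bounds as black boxes (Theorem 2).

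Second, for pairs, we reduce the worst-case simultaneous error of a sign-count band to a boundary crossing probability for a Bernoulli walk (Theorem 3). This gives an explicit finite-sample band that recovers the factor $(1+\Gamma)/2$. It also gives a simultaneous band within a bounded number of signs of the best monotone pointwise bound (Theorem 4).

Third, for any $m$, we identify the large-sample limit of inference from within-set ranks and attain it with a finite-sample valid band (Theorem 5).

Section 2 sets up the notation. Section 3 gives the lower bounds, and Sections 4 and 5 give the improved procedures. Section 6 illustrates the size of the gain, and Section 7 concludes. All proofs are in the supplementary material.

## 2. Framework and Notation

### 2.1 Potential outcomes and treatment assignment

There are $S$ matched sets of $m\ge2$ units each, and $n=mS$. Unit $i$ in set $s$ has fixed potential outcomes $Y_{si}(1)$ and $Y_{si}(0)$, effect $\tau_{si}=Y_{si}(1)-Y_{si}(0)$, treatment indicator $Z_{si}$ and observed outcome $Y_{si}$. We call the $2m$ potential outcomes of a set its *table*.

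Independently across sets, unit $i$ is the treated unit of set $s$ with probability $w_{si}$. Rosenbaum's model states that the unknown probabilities satisfy
$$
w_{si}\le\Gamma w_{sj}\quad\text{for all } s,i,j. \tag{1}
$$
Each $w_{si}$ then lies between
$$
p_-=\frac{1}{1+(m-1)\Gamma}\qquad\text{and}\qquad p_+=\frac{\Gamma}{\Gamma+m-1}.
$$

### 2.2 Distributions of individual treatment effects

Let $n_{\mathrm t}(c)$, $n_{\mathrm c}(c)$ and $n(c)=n_{\mathrm t}(c)+n_{\mathrm c}(c)$ be the numbers of treated, control and all units with effects greater than $c$.

A statistic $L$ is a *level-$\alpha$ bound* for $n(c)$ if $\mathbb P\{n(c)<L\}\le\alpha$ for all potential outcomes and all probabilities satisfying (1). A family $L(\cdot)$ is a *level-$\alpha$ band* if, in the same sense, $\mathbb P\{n(c)<L(c)\text{ for some }c\}\le\alpha$. We use the same terms for the random targets $n_{\mathrm t}(c)$ and $n_{\mathrm c}(c)$.

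The $k$th smallest effect exceeds $c$ exactly when $n(c)>n-k$. A band therefore gives simultaneous lower confidence limits for all effect quantiles.

## 3. Combining inference for treated and control units

### 3.1 Review of Chen and Li's approach and its limitations

To test $n_{\mathrm t}(c)\le K$, Chen and Li (2024, Theorem 7) sum a nondecreasing score of the treated unit's rank among the imputed control outcomes of its set. They minimize this sum over the effects allowed by the hypothesis, and maximize its tail probability over (1). Test inversion gives a level-$\alpha$ band $L_{\mathrm t}^\alpha$ for $n_{\mathrm t}$. Switching treatment labels and outcome signs gives a band $L_{\mathrm c}^\alpha$ for $n_{\mathrm c}$. In terms of counts, their Theorem 2 says that
$$
L_{\mathrm t}^{\alpha/2}(c)+L_{\mathrm c}^{\alpha/2}(c) \tag{2}
$$
is a level-$\alpha$ band for $n(c)$.

**Proposition 1.** Let $\alpha\in(0,1)$, and suppose that each of the two analyses uses the same score in every set. For every data set and every $c$, the band (2) is at most $m\lceil S(m-1)/(\Gamma+m-1)\rceil$.

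The proportion of units that (2) can show to benefit is thus of order $1/\Gamma$ at most, however favorable the data are. One might attribute this to the rank statistic. We show next that the pooling step can itself lose a factor of order $\Gamma$.

### 3.2 Sharp bounds for treated, control and all units

For the rest of this section, take $c=0$ without loss of generality, and say that a unit *benefits* if its effect is positive.

A *model* is a distribution of a table together with assignment probabilities satisfying (1). Under a model, the sets are independent draws, and the units within each set are listed in random order. Any level-$\alpha$ bound remains valid under a model, by conditioning.

The *observation* from a set is its treated outcome together with the multiset of its control outcomes. The law $P$ of one observation determines the law of the data. Define $\theta_{\mathrm t}(P)$, $\theta_{\mathrm c}(P)$ and $\theta(P)$ as the infima, over all models that generate $P$, of the expected numbers of treated, control and all units per set that benefit. These quantities are the limits of valid inference in the following sense.

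**Lemma 1.** Fix $\alpha\in(0,1)$ and a model that generates $P$, and let $S\to\infty$.

(a) Any level-$\alpha$ bounds $L$ for $n(0)$ satisfy $\limsup\mathbb P\{L/S>\theta(P)+\epsilon\}\le\alpha$ for every $\epsilon>0$.

(b) If $P$ has finite support, there are level-$\alpha$ bounds $L$ for $n(0)$ with $L/S\to\theta(P)$ in probability.

Both statements also hold for $(n_{\mathrm t},\theta_{\mathrm t})$ and $(n_{\mathrm c},\theta_{\mathrm c})$.

Part (b) uses a standard duality argument; see Ji et al. (2023) for dual bounds on partially identified causal effects. By Lemma 1, the best that pooling can achieve is $\theta_{\mathrm t}+\theta_{\mathrm c}$, while the benchmark is $\theta$. Define
$$
\rho=p_-+1-p_+=\frac{1}{1+(m-1)\Gamma}+\frac{m-1}{m-1+\Gamma}.
$$

**Theorem 1.** Let $m\ge2$ and $\Gamma>1$.

(a) Every $P$ generated by a model satisfies $\rho\,\theta(P)\le\theta_{\mathrm t}(P)+\theta_{\mathrm c}(P)\le\theta(P)$.

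(b) There is a finitely supported $P^*$ with $\theta(P^*)\ge1/5$ such that
$$
\theta_{\mathrm t}(P^*)=p_-\,\theta(P^*),\qquad \theta_{\mathrm c}(P^*)=(1-p_+)\,\theta(P^*).
$$
In particular, the constant $\rho$ is attained.

(c) Let $m=2$, and let $P$ be the law of $(\xi+2U;\ \xi'+2U)$. Here $(\xi,\xi')$ has any distribution on $[0,1]^2$, and $U$ is independent and uniform on $\{1,\dots,J\}$. Then $\theta_{\mathrm t}(P)+\theta_{\mathrm c}(P)\le(\rho+2\Gamma/J)\,\theta(P)$.

We make three comments. First, $\rho=2/(1+\Gamma)$ for pairs, and $\rho\to1$ as $\Gamma\to1$. The loss is caused by hidden bias, which is consistent with the sharpness result of Du and Li (2026).

Second, the mechanism is simple. The analysis of treated units may assume that units that benefit are rarely treated. The analysis of controls may assume that the same units are usually treated. Adding the two counts grants both assumptions at once. Part (b) shows that one data distribution can be compatible with both extremes.

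Third, part (c) shows that the worst case is not exotic for pairs. It is approached for any bounded within-pair distribution, once the pairs are spread over many well-separated outcome levels.

### 3.3 General rules for combining the two bounds

Chen and Li (2024, Remark 6) note the difficulty of integrating their two methods. In terms of counts, each method applies a nondecreasing function to prediction bounds and needs only their validity. The next theorem covers every rule of this kind.

**Theorem 2.** Let $m\ge2$, $\Gamma>1$, $\alpha\in(0,1/2)$ and $\alpha'\in(0,1)$. For each $S$, let $\Psi_S$ be nondecreasing in both arguments. Suppose that $\Psi_S(L_{\mathrm t},L_{\mathrm c})$ is a level-$\alpha'$ bound for $n(0)$ whenever $L_{\mathrm t}$ and $L_{\mathrm c}$ are level-$\alpha$ bounds for $n_{\mathrm t}(0)$ and $n_{\mathrm c}(0)$. Then, under $P^*$, for any such bounds and any $\epsilon>0$,
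$$
\liminf_{S\to\infty}\mathbb P\{\Psi_S(L_{\mathrm t},L_{\mathrm c})/S\le\rho\,\theta(P^*)+\epsilon\}\ge1-2\alpha .
$$

By Lemma 1(b), a direct bound attains $\theta(P^*)$ in the same study. Recovering the loss therefore requires more information about the prediction bounds than their validity.

## 4. Matched pairs

### 4.1 Exact simultaneous error of sign-count bands

Let $m=2$ and $q=1/(1+\Gamma)$. Let $D(c)$ be the number of pairs whose treated-minus-control difference is at most $c$. Write $B_0=0,B_1,B_2,\dots$ for the partial sums of independent Bernoulli$(q)$ variables, and define
$$
d_\alpha(N)=\max\{k\in\mathbb Z:\ \mathbb P(B_N\le k)\le\alpha\},
$$
with $d_\alpha(N)=-1$ for $N<0$.

In pairs, a common nonconstant rank score gives the sign test. Except when $c$ equals an observed difference, the bands of Section 3.1 are then
$$
L_{\mathrm t}^\alpha(c)=L_{\mathrm c}^\alpha(c)=\{d_\alpha(S)+1-D(c)\}_+ . \tag{3}
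$$
We use (3) as the definition for all $c$.

A *boundary* is an integer-valued function $d$ on the integers $N\le S$, with $d(0)<0$ and all increments in $\{0,1\}$. It defines the band
$$
L^d(c)=\min\{K\in\{0,\dots,S\}:\ D(c)>d(S-K)\}.
$$
For example, $d_\alpha$ is a boundary.

**Theorem 3.** For any $\Gamma\ge1$ and any boundary $d$, the maximum of $\mathbb P\{n(c)<L^d(c)\text{ for some }c\}$ over all potential outcomes and all probabilities satisfying (1) equals
$$
\max_{0\le N\le S}\ \mathbb P\{B_{N-j}\le d(N-2j)\text{ for some }0\le j\le N\}. \tag{4}
$$

The term $j=0$ is the error at a single threshold. The remaining terms are the cost of simultaneous inference. In them, removing one trial from the walk costs two steps along the boundary. The reason is that the two possible differences in a pair have the same sum as its two effects. If a pair can show a difference above some threshold that neither effect exceeds, then both of its differences can exceed a threshold only when both effects do.

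### 4.2 Improved and nearly optimal bands

**Theorem 4.** Let $m=2$, $\Gamma\ge1$ and $\alpha\in(0,1/4)$.

(a) With probability at least $1-\alpha$,
$$
n(c)>(1+\Gamma)\{L_{\mathrm t}^\alpha(c)-2\}\quad\text{for all }c. \tag{5}
$$

(b) Fix $c$. If $h$ is nonincreasing and $h(D(c))$ is a level-$\alpha$ bound for $n(c)$, then $h(D(c))\le L^{d_\alpha}(c)$. Moreover, $L^{d_\alpha}(c)$ is itself such a bound.

(c) There is an integer $C$, depending on $\alpha$ but not on $S$ or $\Gamma$, such that $L^{d_\alpha-C}$ is a level-$\alpha$ band.

First, compare (5) with the pooled band $2L_{\mathrm t}^{\alpha/2}(c)$. The multiplier rises from $2$ to $1+\Gamma$, and the Bonferroni correction disappears. This does not contradict Theorem 2, because (5) relies on the particular band (3).

Second, parts (b) and (c) leave little room for further improvement from sign counts. The simultaneous band in (c) is the best monotone pointwise bound, evaluated at $D(c)+C$ in place of $D(c)$. For given $S$, $\Gamma$ and $\alpha$, the smallest valid shift can be computed from (4).

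**Remark 1.** The pointwise bound $L^{d_\alpha}(c)$ inverts a sign test that discards $K$ favorable pairs. This construction is familiar from partial conjunction testing (Benjamini and Heller 2008) and from inference for quantiles of hidden biases (Wu and Li 2025). Our contribution here is the simultaneous analysis.

**Remark 2.** The shift in (c) cannot always be zero. Take $\Gamma=4$, $S=20$ and $\alpha=\mathbb P(B_{20}\le1)=6(0.8)^{20}$. Then $d_\alpha(16)\ge0$. Hence (4) counts the event $\{B_{18}=0,\ B_{20}=2\}$ in addition to $\{B_{20}\le1\}$, and exceeds $\alpha$.

## 5. Matched sets with multiple controls

For general $m$, let $D_s(c)$ be the number of controls in set $s$ whose outcomes are at least the treated outcome minus $c$. Define
$$
\hat Q_k(c)=S^{-1}\#\{s:D_s(c)\ge k\},\qquad 1\le k\le m-1 .
$$
For $Q\in[0,\infty)^{m-1}$, let $\Theta(Q)$ be the value of the following linear program in the variables $x_{ai}\ge0$, for $0\le a\le m-1$ and $1\le i\le m$:
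$$
\begin{aligned}
\text{minimize}\quad&\sum_{a,i}a\,x_{ai}\\
\text{subject to}\quad&\sum_{a,i}x_{ai}=1,\qquad x_{ai}\le\Gamma x_{aj}\ \text{ for all }a,i,j,\\
&\sum_a\sum_{i>a+k}x_{ai}\le Q_k\ \text{ for all }k.
\end{aligned} \tag{6}
$$
Here $a$ represents the number of units in a set with effects above $c$, and $i$ represents the position of the treated unit. The program is always feasible, using $a=m-1$. Thus $\Theta$ is nonincreasing, piecewise linear and continuous.

**Theorem 5.** Let $m\ge2$, $\Gamma\ge1$ and $\alpha\in(0,1)$. Set
$$
\epsilon_S=\frac{2+\sqrt{\tfrac12\log\{(m-1)/\alpha\}}}{\sqrt S},\qquad L^\Theta(c)=S\,\Theta\{\hat Q(c)+\epsilon_S\mathbf 1\}.
$$

(a) $L^\Theta$ is a level-$\alpha$ band for $n(c)$.

(b) Fix $c$ and a model under which the values $Y_{si}-cZ_{si}$ have no within-set ties. Let $Q_k=\mathbb P\{D_s(c)\ge k\}$. Then $L^\Theta(c)/S\to\Theta(Q)$ in probability. Any level-$\alpha$ bounds $L$ for $n(c)$ that use only the assignments and the within-set ranks of $Y_{si}-cZ_{si}$ satisfy
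$$
\limsup_{S\to\infty}\mathbb P\{L/S>\Theta(Q)+\epsilon\}\le\alpha\quad\text{for every }\epsilon>0 .
$$

The class in (b) contains the procedures of Su and Li (2024) and Chen and Li (2024), for every choice of scores. For pairs, $\Theta(Q)=\{1-(1+\Gamma)Q\}_+$, which is also the limit of (5) divided by $S$, after truncation at zero.

For every $m$ and $\Gamma$, we have $\Theta(0)=m-1$. Within-set ranks can therefore show, in large samples, that a proportion $(m-1)/m$ of the units benefit, at any fixed level of bias. The corresponding ceiling in Proposition 1 is $(m-1)/(\Gamma+m-1)$.

## 6. Illustration

Consider a large paired study in which 95% of the differences are positive. The table gives the limiting lower bounds on the proportion of all units that benefit. They equal $q-0.05$ for pooling and $(1-0.05/q)/2$ for (5).

| $\Gamma$ | 1 | 2 | 4 | 9 |
|---|---|---|---|---|
| Pooled band (2) | 45.0% | 28.3% | 15.0% | 5.0% |
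| Band (5) | 45.0% | 42.5% | 37.5% | 25.0% |

The smoking study in Chen and Li (2024) has $m=3$, and their sensitivity analysis includes $\Gamma=2.2$, $4.0$ and $8.3$. At these values, $\rho$ is $0.66$, $0.44$ and $0.25$. The ceilings from Proposition 1 are about 48%, 33% and 19% of the units, while the limiting ceiling for $L^\Theta$ stays at 67%. These figures depend only on the design; we have not reanalyzed the data.

## 7. Conclusion and discussion

Pooling sharp bounds for treated and control units loses nothing without hidden bias in the designs studied here. Under hidden bias it can retain as little as the fraction $\rho$, and no monotone black-box rule repairs the worst case. Direct inference for all units avoids the pooling step. In pairs it requires only a rescaling of an existing band.

Some questions remain open. We have not found the smallest constant $C$ in Theorem 4(c). The constants in Theorem 5 are not optimized, so that band need not improve on (2) in small samples. An exact analogue of Theorem 3 for $m\ge3$ would be useful. Finally, Theorems 4 and 5 establish optimality within rank-based classes, and procedures that use outcome magnitudes can sometimes do better. Theorems 1 and 2 have no such restriction.

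# Supplementary Material

## A1. Results used in the proofs

Let $X\sim\mathrm{Bin}(N,p)$.

- **(F1)** $\mathbb P(X\le\lceil Np\rceil)\ge1/2$ (Kaas and Buhrman 1980).
- **(F2)** If $p>1/N$, then $\mathbb P(X\ge Np)>1/4$ (Greenberg and Mohri 2014).
- **(F3)** If $X'$ is a sum of $N$ independent Bernoulli variables with total mean $Np$, then $\mathbb P(X'\le k)\le\mathbb P(X\le k)$ for integers $k\le Np-1$ (Hoeffding 1956).
- **(F4)** If $W$ is a function of $S$ independent variables, and changing one variable changes $W$ by at most $M$, then $\mathbb P(W>\mathbb EW+x)\le\exp\{-2x^2/(SM^2)\}$ for $x>0$ (McDiarmid 1989).

## A2. Proofs for Section 3

### A2.1 Proof of Proposition 1

Let $K=\lceil S(1-p_+)\rceil$, and let $\phi$ be the score. The hypothesis $n_{\mathrm t}(c)\le K$ allows arbitrarily large effects for the treated units of $K$ sets. These units then have the lowest imputed rank. The minimized statistic is therefore at most $K\phi(1)+(S-K)\phi(m)$.

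In the null distribution, give probability $p_+$ to the top-ranked unit of every set. By (F1), with probability at least $1/2$ the treated unit is top-ranked in all but at most $K$ sets. On that event the statistic is at least $K\phi(1)+(S-K)\phi(m)$. So the $p$-value is at least $1/2$, and $L_{\mathrm t}^{\alpha/2}(c)\le K$.

In the analysis of controls, each set contributes a nondecreasing function of the treated unit's rank among the imputed treated outcomes. Arbitrarily large effects for all $m-1$ controls in $K$ sets make that rank the lowest in those sets. The same argument gives $L_{\mathrm c}^{\alpha/2}(c)\le(m-1)K$. ∎

### A2.2 Proof of Lemma 1

Let $b_s$ be the number of units in set $s$ that benefit, counted among all, treated or control units as appropriate. We write the proof for $\theta$; the other two cases are identical.

(a) Choose a model that generates $P$ and has $\mathbb Eb_s<\theta(P)+\epsilon/2$. The law of $L$ is unchanged under this model. Now use $\mathbb P(L>\sum_sb_s)\le\alpha$ and the law of large numbers.

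(b) Call a table *compatible* if all $m$ of its possible observations lie in the support of $P$. There are finitely many compatible tables. Each assignment has probability at least $p_-$, so a model that generates $P$ almost surely uses only compatible tables.

For a given table, the law of the observation $O_s$ and the mean of $b_s$ are both linear in the probability vector. That vector ranges over a polytope. Hence $\theta(P)$ is the value of a finite linear program, with one variable for each compatible table and each vertex of the polytope. By duality, there is a function $f$ on the support of $P$ with $\mathbb E_Pf=\theta(P)$ and
$$
\mathbb E f(O_s)\le\mathbb E b_s \tag{A1}
$$
for every compatible table and every probability vector satisfying (1).

Off the support, set $f=-\max|f|/p_-$. An incompatible table then has $\mathbb Ef(O_s)\le0$, so (A1) holds for all tables. For fixed tables, the variables $f(O_s)-b_s$ are independent and bounded, with nonpositive means. By (F4), $L=\{\sum_sf(O_s)-M\sqrt S\}_+$ has level $\alpha$ for a sufficiently large constant $M$. Under $P$, $L/S\to\theta(P)$ in probability. ∎

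### A2.3 Proof of Theorem 1

**Part (a).** In any model, a unit that benefits is treated with probability at least $p_-$, and is a control with probability at least $1-p_+$. Taking infima gives
$$
\theta_{\mathrm t}\ge p_-\theta,\qquad\theta_{\mathrm c}\ge(1-p_+)\theta. \tag{A2}
$$
The upper bound holds because a sum of infima is at most the infimum of the sum.

**Part (b).** We construct two models with the same observation law, and then bound $\theta$ from below.

*The tables.* Let $V=\{0,1,\dots,m-1\}$. Within a table, we name each unit by its control potential outcome. For $1\le j\le m-1$, define:

| Table | Control potential outcomes | Treated potential outcomes |
|---|---|---|
| $T_0$ | $V$ | $m$ for unit $0$; otherwise $1/2$ |
| $T_j$ | $(V\setminus\{0\})\cup\{m+j\}$ | $m$ for unit $m+j$; $0$ for unit $j$; otherwise $1/2$ |
| $T_j'$ | $(V\setminus\{j\})\cup\{m+j\}$ | $0$ for unit $0$; otherwise $1/2$ |

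Unit $0$ of $T_0$ is the only unit that benefits in any of these tables. The following observations arise from more than one table:

- $A_0=(m;\ V\setminus\{0\})$ arises from $T_0$ and from every $T_j$.
- $A_j=(1/2;\ V\setminus\{j\})$ arises from $T_0$ and $T_j'$.
- $E_j=(0;\ (V\setminus\{0,j\})\cup\{m+j\})$ arises from $T_j$ and $T_j'$.

For $j\ge1$, each of $T_j$ and $T_j'$ has one observation of type $A$, one of type $E$, and $m-2$ others. Across all these observations, the control outcomes determine the treated outcome.

*The two models.* Let $t=(p_+-p_-)/\{(m-1)\Gamma(\Gamma-1)\}$. We specify unnormalized masses for each table and assignment. A *heavy* table gives masses $\Gamma^2t$, $\Gamma t$ and $\Gamma t$ to its $A$ observation, its $E$ observation and each other observation, respectively. A *light* table gives them masses $\Gamma t$, $t$ and $\Gamma t$. In both models $T_0$ has total mass one, and its units other than $0$ have equal probabilities.

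- In Model 1, unit $0$ of $T_0$ has probability $p_-$, every $T_j$ is heavy, and every $T_j'$ is light.
- In Model 2, unit $0$ of $T_0$ has probability $p_+$, every $T_j$ is light, and every $T_j'$ is heavy.

Both models satisfy (1). They give equal masses to $A_0$ and to each $A_j$, because
$$
p_-+(m-1)\Gamma^2t=p_++(m-1)\Gamma t,\qquad \frac{1-p_-}{m-1}+\Gamma t=\frac{1-p_+}{m-1}+\Gamma^2t .
$$
Both give mass $(\Gamma+1)t$ to each $E_j$, and $\Gamma t$ to each remaining observation. After normalization, they therefore generate the same law $P^*$.

Let $\kappa$ be the probability of $T_0$. Then
$$
\frac1\kappa=1+(m-1)t\{(\Gamma+1)^2+2(m-2)\Gamma\}
=1+\frac{(m-1)(\Gamma+1)}{1+(m-1)\Gamma}\cdot\frac{\Gamma^2+1+2(m-1)\Gamma}{\Gamma(\Gamma+m-1)} .
$$
Each of the last two fractions is at most two, so $\kappa\ge1/5$. Model 1 shows that $\theta_{\mathrm t}(P^*)\le\kappa p_-$. Model 2 shows that $\theta_{\mathrm c}(P^*)\le\kappa(1-p_+)$. Both show that $\theta(P^*)\le\kappa$.

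*The lower bound on $\theta$.* Let $f=1$ on observations of type $A$, $f=-\Gamma$ on those of type $E$, and $f=0$ on the rest of the support. Heavy and light tables contribute zero to its mean, so $\mathbb E_{P^*}f=\kappa$.

We verify (A1) for every compatible table. It is immediate if some unit benefits, since $f\le1$. It is also immediate if the table has no observation of type $A$. Otherwise no unit benefits, and there are two cases.

1. Some unit has control potential outcome $0$. Its treated potential outcome is at most $0$, so treating it produces some $E_j$. The table then has the control potential outcomes of $T_j'$.
2. No unit has control potential outcome $0$. The observation of type $A$ must then be $A_0$, and the unit treated in it has control potential outcome at least $m$. This value appears among the controls in another observation, so it equals $m+j$ for some $j\ge1$. The table then has the control potential outcomes of $T_j$.

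On the support, the control outcomes determine the treated outcome. So the table is $T_j'$ or $T_j$. Its mean of $f$ is $w_A-\Gamma w_E$, where $w_A$ and $w_E$ are the probabilities of its $A$ and $E$ observations. This is nonpositive by (1).

Averaging (A1) over any model that generates $P^*$ gives $\theta(P^*)\ge\kappa$. Together with (A2), this proves (b).

**Part (c).** Any two observations $(y;x)$ and $(y';x')$ can be joined into one table, whose effects are $y-x'$ and $y'-x$. If the first has the larger level $U$, exactly one unit benefits. That unit is treated in the first observation and is the control in the second. In particular, a table in which no unit benefits uses a single level.

Take any model that generates $P$. Let $\kappa$ be the probability that its table has a unit that benefits; this is at most the expected number of such units. The other tables generate a measure $P_0\le P$ of mass $1-\kappa$. Shift these tables cyclically through the $J$ levels and average. Since $P$ is invariant under the shifts, we may assume that $P-P_0$ has mass $\kappa/J$ at each level.

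We keep the tables for $P_0$ and explain $P-P_0$ anew. Let $\ell=\lfloor J/(1+\Gamma)\rfloor$. Join the mass $\kappa\ell/J$ at the top $\ell$ levels with mass $\Gamma\kappa\ell/J$ from the other levels, using assignment probabilities in the ratio $1:\Gamma$. Join each remaining observation with itself. The new model generates $P$. Its expected number of treated units that benefit is at most
$$
\kappa(1-\Gamma\ell/J)\le\kappa\{1/(1+\Gamma)+\Gamma/J\}.
$$
Using the bottom $\ell$ levels gives the same bound for controls. Add the two bounds and take the infimum over the original model. ∎

### A2.4 Proof of Theorem 2

Write $\kappa=\theta(P^*)$ and $\pi=p_-/\rho$. Since $\rho\le1$ and $p_-(1-p_+)\le p_+(1-p_+)$, we have $p_-\le\pi\le p_+$. Choose $\kappa'$ with $\rho\kappa<\kappa'<\min\{1,\rho\kappa+\epsilon\}$. Then choose $x$ and $y$ with
$$
\kappa p_-<x<\kappa'\pi,\qquad\kappa(1-p_+)<y<\kappa'(1-\pi).
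$$

Consider an auxiliary model. With probability $\kappa'$, the table is $T_0$, unit $0$ is treated with probability $\pi$, and the other units have equal probabilities. Otherwise all potential outcomes equal $1/2$. Let $P'$ be its observation law.

In any model that generates $P'$, all treated potential outcomes are at least $1/2$ and all control potential outcomes are at most $m-1$. So every treated unit with outcome $m$ benefits, as does every control with outcome $0$. Hence $\theta_{\mathrm t}(P')=\kappa'\pi$ and $\theta_{\mathrm c}(P')=\kappa'(1-\pi)$.

By Lemma 1(b), there are level-$\alpha$ bounds for $n_{\mathrm t}(0)$ and $n_{\mathrm c}(0)$ that exceed $Sx$ and $Sy$ with probability tending to one under the auxiliary model. In that model, $n(0)/S\to\kappa'$. Since $\Psi_S$ is nondecreasing and valid at level $\alpha'<1$,
$$
\Psi_S(Sx,Sy)\le S(\rho\kappa+\epsilon)\quad\text{for all large }S.
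$$

Now take any level-$\alpha$ bounds $L_{\mathrm t}$ and $L_{\mathrm c}$. Under $P^*$, Lemma 1(a) and Theorem 1(b) give $L_{\mathrm t}\le Sx$ and $L_{\mathrm c}\le Sy$ with probability at least $1-2\alpha-o(1)$. Monotonicity of $\Psi_S$ completes the proof. ∎

## A3. Proofs for Section 4

### A3.1 Proof of Theorem 3

Since $d$ is nondecreasing, the band fails at $c$ exactly when $D(c)\le d\{S-n(c)\}$.

*Upper bound.* For a pair, let $X^+\ge X^-$ be its two possible treated-minus-control differences, and let $\tau^+\ge\tau^-$ be its two effects. Then
$$
X^++X^-=\tau^++\tau^- .
$$
Call the pair *wide* if $X^+>\tau^+$, and *narrow* otherwise. This classification depends on neither the assignment nor $c$. We use two facts.

- In a wide pair, $X^-<\tau^-$. So $X^->c$ implies that both effects exceed $c$.
- In a narrow pair, an observed difference above $c$ implies that at least one effect exceeds $c$.

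Suppose there are $N$ wide pairs, and order them by increasing $X^-$. Let $\eta_s$ indicate that the $s$th wide pair shows $X^-$. The $\eta_s$ are independent, with means at least $q$.

Given $c$, let $j$ be the number of wide pairs with $X^->c$. Let $v$ be the number of narrow pairs whose observed difference is at most $c$. Then
$$
D(c)\ge v+\sum_{s\le N-j}\eta_s,\qquad n(c)\ge2j+(S-N-v).
$$
A failure at $c$ therefore implies
$$
v+\sum_{s\le N-j}\eta_s\le d(N-2j+v)\le d(N-2j)+v .
$$
So a failure at any threshold implies that $\sum_{s\le N-j}\eta_s\le d(N-2j)$ for some $j$. This event is decreasing in the $\eta_s$. Its probability is at most the $N$th term of (4).

*Lower bound.* Fix $N$, and describe each unit by $(Y(0),Y(1))$. For $s\le N$, let pair $s$ consist of $(0,-4^s)$ and $(4^s,0)$, with the first unit treated with probability $q$. Both effects equal $-4^s$. The difference is $-2\cdot4^s$ with probability $q$, and $0$ otherwise. Let every other pair consist of $(0,4^{N+1})$ and $(4^{N+1},0)$. Its difference is always $0$, and its effects are $\pm4^{N+1}$.

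At the thresholds $c_j=-3\cdot4^j$, for $0\le j\le N$, we have $S-n(c_j)=N-2j$. The counts $D(c_j)$ are jointly distributed as the $B_{N-j}$. This attains the $N$th term of (4). ∎

### A3.2 Proof of Theorem 4

We first show that a small shift of the boundary pays for all terms with $j>0$ in (4).

**Lemma A1.** Let $\alpha<1/2$, and let $d$ be a boundary with $\mathbb P\{B_N\le d(N)\}\le\alpha$ for $0\le N\le S$. Suppose that a positive integer $C$ satisfies
$$
\mathbb P(B_j>u)\le C\,\mathbb P(B_j=u) \tag{A3}
$$
for all integers with $0\le2j<N\le S$ and $u\ge d(N)-d(N-2j)$. Then $L^{d-C}$ is a level-$\alpha$ band.

*Proof.* Fix $N$ and put $k=d(N)-C$. Let $\mathcal E$ be the event in (4) for the boundary $d-C$. It is empty if $k<0$, so assume $k\ge0$.

On $\mathcal E$, stop the walk at the first time $i=N-j$ with $B_i\le d(N-2j)-C$. Since $d(0)<0$, we have $2j<N$. Also $u=k-B_i$ is at least $d(N)-d(N-2j)$. The Markov property and (A3) give
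$$
\mathbb P(\mathcal E,\ B_N>k)\le C\,\mathbb P(\mathcal E,\ B_N=k)\le C\,\mathbb P(B_N=k).
$$
By (F1), $d(N)<Nq$. The probabilities $\mathbb P(B_N=l)$ are therefore nondecreasing for $l\le d(N)$, and the right side is at most $\mathbb P\{k<B_N\le d(N)\}$. Adding $\mathbb P(B_N\le k)$ gives $\mathbb P(\mathcal E)\le\alpha$. Now apply Theorem 3. ∎

To verify (A3), we use the ratios
$$
r_l=\frac{\mathbb P(B_j=l+1)}{\mathbb P(B_j=l)}=\frac{(j-l)q}{(l+1)(1-q)},\qquad 0\le l<j .
$$
Condition (A3) is trivial when $u\ge j$.

**Part (a).** We have $\mathbb P(B_S\le Sq)\ge1/4$. For $S\ge3$, this is (F2) applied to $S-B_S$. For $S\le2$, it follows from $(1-q)^S\ge1/4$. Hence $d_\alpha(S)\le Sq-1$.

Define the boundary $d(N)=d_\alpha(S)-\lceil q(S-N)\rceil$. Fix $0\le N\le S$ and put $x=q(S-N)$. Let $X'$ be the sum of $B_N$, the constant $\lfloor x\rfloor$, and an independent Bernoulli$(x-\lfloor x\rfloor)$ variable. After padding with zeros, $X'$ is a sum of $S$ independent Bernoulli variables with total mean $Sq$. Also $X'\le B_N+\lceil x\rceil$. By (F3),
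$$
\mathbb P\{B_N\le d(N)\}\le\mathbb P\{X'\le d_\alpha(S)\}\le\alpha .
$$

Next, $d(N)-d(N-2j)\ge\lfloor2qj\rfloor$, so every $u$ in (A3) satisfies $u+1>2qj$. If $u=0$, then $\mathbb P(B_j>0)\le qj<1/2$, and (A3) holds with $C=1$. If $l\ge u\ge1$, then
$$
2q(j-l)<l+1-2ql\le(l+1)(1-q).
$$
So $r_l\le1/2$, and summing the geometric series gives (A3) with $C=1$ again.

By Lemma A1, with probability at least $1-\alpha$,
$$
D(c)\ge d_\alpha(S)-\lceil q\,n(c)\rceil\quad\text{for all }c .
$$
This implies $q\,n(c)>d_\alpha(S)-D(c)-1$. By (3), this is (5) when $L_{\mathrm t}^\alpha(c)>0$. Otherwise (5) is trivial.

**Part (b).** Use the construction in Section A3.1 with $j=0$, shifting all treated potential outcomes so that $c_0$ becomes $c$. Then $n(c)=S-N$ and $D(c)$ is distributed as $B_N$. If $h(k)>S-N$, the bound fails whenever $D(c)\le k$, and validity forces $k\le d_\alpha(N)$. Thus $k>d_\alpha(S-K)$ implies $h(k)\le K$, which is the claimed inequality.

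For validity of $L^{d_\alpha}(c)$, we may assume $n(c)<S$. At least $S-n(c)$ pairs have both effects at most $c$. Each of them has $X^-\le c$. So $D(c)$ is stochastically at least $B_{S-n(c)}$, and $\mathbb P[D(c)\le d_\alpha\{S-n(c)\}]\le\alpha$.

**Part (c).** Let $z$ be the upper $\alpha$ quantile of the standard normal distribution, and let $\sigma_N^2=Nq(1-q)$. There is a constant $C_1$, depending only on $\alpha$, such that
$$
|d_\alpha(N)-Nq+z\sigma_N|\le C_1\quad\text{for all }N\ge0 . \tag{A4}
$$
Indeed, the Berry–Esseen theorem bounds the error of the normal approximation by $1/\sigma_N$. The normal density is bounded below on $[-z-1,-z+1]$, so (A4) follows once $\sigma_N$ exceeds a constant depending only on $\alpha$. For smaller $\sigma_N$, it follows from $-1\le d_\alpha(N)\le Nq\le2\sigma_N^2$.

Put $\lambda=qj$. Since $\sigma_N-\sigma_{N-2j}\le\sqrt{2\lambda}$, (A4) gives
$$
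d_\alpha(N)-d_\alpha(N-2j)\ge2\lambda-z\sqrt{2\lambda}-2C_1 .
$$
The right side is at least $3\lambda/2$ when $\lambda\ge\lambda_0$, for some $\lambda_0$ depending only on $\alpha$.

If $\lambda\ge\lambda_0$, then every $l\ge u$ satisfies $l\ge3\lambda/2$. Hence $(j-l)q\le\lambda(1-q)$ and $r_l\le2/3$. So (A3) holds with $C=2$.

If $\lambda<\lambda_0$, use $r_l\le2\lambda/(l+1)$. This gives
$$
\mathbb P(B_j>u)\le\mathbb P(B_j=u)\sum_{i\ge1}\frac{(2\lambda)^i}{i!}\le e^{2\lambda_0}\,\mathbb P(B_j=u).
$$
Lemma A1 therefore applies to $d_\alpha$ with $C=\max\{2,\lceil e^{2\lambda_0}\rceil\}$. ∎

## A4. Proof of Theorem 5

**Part (a).** Fix $c$. In each set, list first the units with effects above $c$. Then list the other units in decreasing order of their control potential outcomes. Let $a_s$ be the number of units of the first kind, truncated at $m-1$.

Suppose that the unit in position $i>a_s+k$ is treated, where $k\ge1$. Its treated outcome minus $c$ is at most its control potential outcome. At least $k$ earlier units have control potential outcomes at least that large. Hence $D_s(c)\ge k$.

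With $w_{si}$ indexed in this order, $x_{ai}=S^{-1}\sum_{s:a_s=a}w_{si}$ is therefore feasible for (6) at $Q=\mathbb E\hat Q(c)$. It follows that
$$
n(c)\ge S\,\Theta\{\mathbb E\hat Q(c)\}\quad\text{for all }c. \tag{A5}
$$

Now $\hat Q_k(\cdot)$ is the empirical distribution function of $S$ independent variables, namely the treated outcome minus the $k$th largest control outcome in each set. Let $W_k=\sup_c\{\mathbb E\hat Q_k(c)-\hat Q_k(c)\}$, and let $R_0,R_1,\dots$ be a simple symmetric random walk. Symmetrization and the reflection principle give
$$
\mathbb EW_k\le\frac2S\,\mathbb E\max_{0\le j\le S}R_j\le\frac2S\,\mathbb E|R_S|\le\frac2{\sqrt S}.
$$
By (F4) with $M=1/S$, we have $\mathbb P(W_k>\epsilon_S)\le\alpha/(m-1)$. A union bound over $k$, (A5) and the monotonicity of $\Theta$ prove (a).

**Part (b).** Convergence follows from the law of large numbers and the continuity of $\Theta$.

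For the upper limit, take $c=0$ without loss of generality, and let $x$ solve (6). We construct a second model. Draw $a$ with probability $\sum_ix_{ai}$, and let the treated position $I$ have probabilities proportional to $x_{ai}$. These probabilities satisfy (1).

By the last constraint in (6), $(I-a-1)_+$ is stochastically no larger than a variable on $\{0,\dots,m-1\}$ with tail probabilities $Q_k$. So there is a Markov kernel that never decreases its input and maps the first law to the second. For each position $i$, apply this kernel to $(i-a-1)_+$, independently of $I$, to obtain $k_i$.

Set $Y_i(0)=a-i$ for $i>a$, and $Y_i(0)=a-m-i$ for $i\le a$. These values are distinct. Choose $Y_i(1)$ so that exactly $k_i$ other units have larger control potential outcomes, with no ties. For $i>a$, exactly $i-a-1\le k_i$ control potential outcomes exceed $Y_i(0)$, so we can choose $Y_i(1)\le Y_i(0)$. At most $a$ units then benefit, and the expected number that benefit is at most $\Theta(Q)$.

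In this model, $D_s(0)$ has tail probabilities $Q_k$. Units are listed in random order and there are no ties, so the law of $D_s(0)$ determines the joint law of the assignment and the ranks. Thus $L$ has the same law in both models. Its validity in the constructed model and the law of large numbers give the result. ∎
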